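# Distributed Localization in Mobile Sensor Networks Under Denial-of-Service Attacks: The Optimal Abandonment Strategy for Convex Barycentric Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns planar networks whose sensors move, measure their own displacements, and suffer denial-of-service (DoS) attacks. We show that an attack of arbitrarily small duty cycle can raise the convergence time of the AS-DILOC localization algorithm on $n$ sensors from $O(n\log n)$ to $e^{\Omega(\sqrt n)}$. We then let each sensor broadcast an error radius and abandon every update that would not reduce it. With exact ranging, this strategy has the least worst-case error among all convex barycentric rules with estimate-independent coefficients, for every motion and attack. Suppose that the distances between nodes lie in $[h,D]$. Then, whatever the motion, the error bound is halved, up to a noise term, after $\lceil 2nD/h\rceil$ instants at which all sensors lie in the convex hulls of the nodes they hear. This order is attained. In evenly spread networks of range $R$ surrounded by anchors, the attack need not pause at all. If it deletes a fraction $\delta$ and falsifies a fraction $\beta$ of each sensor's packets, a trimmed variant has halving time $O((D/R)^3)$ for $\delta+2\beta<1/2$ and $O((D/R)^2)$ for $\delta+2\beta<1/3$. In the worst case, convex barycentric rules need the latter order even without motion or attack.

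## I. INTRODUCTION

Localization algorithms for large sensor networks are useful only if their running time and noise sensitivity grow moderately with the network size. This matters most for mobile sensors, because odometry errors accumulate for as long as an algorithm takes to correct them.

The distributed iterative localization (DILOC) algorithm of Khan *et al.* [1] replaces each estimate by a convex combination of neighboring estimates, weighted by barycentric coordinates. Safavi, Khan and their coauthors extended it to mobile agents with odometry [2], [3]. Their analysis allows very weak connectivity. It cuts a product of sub-stochastic matrices into slices, and guarantees a contraction that is exponentially small in the slice length [4].

For DoS attacks of limited frequency and duration [5], Shi *et al.* [6] observed that DILOC can fail when a sensor loses only some of its packets. Their AS-DILOC algorithm abandons such updates and converges in static networks. The guaranteed contraction is exponentially small in the hop distance to the anchors. Later work treats mobile networks under DoS [7], false data injection [8], and angle measurements under DoS [9].

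We know of no polynomial bound for these iterations that is uniform over motions and attacks. We show that none exists for AS-DILOC, and that a different abandonment strategy has one.

1. AS-DILOC can be exponentially slow even if every sensor only circles a unit square (Theorem 1).
2. An optimal-abandonment algorithm, OA-DILOC, transmits one more number per packet. With exact ranging, it is optimal on every instance among the rules of Section III-A (Theorem 2).
3. Count the instants at which all sensors are surrounded by nodes they hear. For nodes at least $h$ apart, the halving time is $O(nD/h)$ such instants, with no bound on speeds and no lower bound on weights. This order is attained (Theorems 3 and 4).
4. Evenly spread networks surrounded by anchors tolerate a permanent attack (Theorems 5 and 6). The threshold $1/2$ for deleted packets is sharp for these rules. Below $1/3$, the time and the gain from ranging noise match lower bounds for static, unattacked networks in our measurement model (Theorem 7).

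Several ingredients have precedents. Random walks on general evolving graphs can be exponentially slow [10]. Error estimates have been used to reject localization updates [11], and decreasing error radii appear in [12]. Our proofs borrow ideas from discrete maximum principles [13], positive Laplace stencils [14], De Giorgi's level-set iteration [15], and trimming in resilient consensus [16].

Section II gives the preliminaries. Section III presents the model, the exponential lower bound and the algorithm. Section IV analyzes convergence, and Section V concludes.

## II. PRELIMINARIES

### A. Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $x_+=\max\{x,0\}$. The finite node set $\Theta$ consists of a set $\Xi$ of anchors, which always know their positions, and a set $\Omega$ of $n$ sensors. At time $t\in\mathbb N$, node $i$ is at $p_i(t)\in\mathbb R^2$, and $z_{ir}(t)=p_r(t)-p_i(t)$. We omit $t$ when it is fixed.

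### B. Barycentric coordinate representation

Let $\mathscr N_i(t)$ be the set of other nodes whose packets reach sensor $i$ at time $t$. Its convex barycentric weights form the set

$$
\mathscr A_i(t)=\Big\{a\in\mathbb R^{\mathscr N_i(t)}:\ a\ge0,\ \sum_r a_r=1,\ \sum_r a_rz_{ir}(t)=0\Big\}.
$$

This set is nonempty exactly when the sensor lies in the convex hull of the nodes it hears. Its vertices have at most three nonzero entries and correspond to the triangulation sets of [1], [6].

**Lemma 1.** Fix an instant. For each sensor $i$, let $a_i\in\mathscr A_i$ be supported on nodes with $z_{ir}\ne0$. If $\phi\in\mathbb R^\Theta$ satisfies $\phi_i\le\sum_ra_{ir}\phi_r$ for all $i\in\Omega$, then $\phi$ attains its maximum at an anchor.

*Proof.* Among the maximizers, choose $i$ with the largest $\|p_i\|$. If $i$ is a sensor, all nodes in the support of $a_i$ are maximizers. But $\sum_ra_{ir}\|p_r\|^2=\|p_i\|^2+\sum_ra_{ir}\|z_{ir}\|^2>\|p_i\|^2$, a contradiction. ∎

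## III. PROBLEM FORMULATION

### A. DILOC algorithms in mobile networks

The motion is arbitrary, subject to the following assumptions.

**A1** Any two nodes are always at most $D$ apart.

**A2** Sensor $i$ obtains an odometry reading $u_i(t)$, in the anchors' frame, within $\eta_0$ of $p_i(t+1)-p_i(t)$. Its initial estimate $\tilde p_i(0)$ is within $q_0>0$ of $p_i(0)$.

**A3** Sensor $i$ obtains a local map $\hat z_{ir}(t)$, $r\in\mathscr N_i(t)$. For some unknown matrix $T=T_i(t)$ with $\|T\|,\|T^{-1}\|\le2$, it satisfies $\|T\hat z_{ir}(t)-z_{ir}(t)\|\le\nu$.

Exact distances among $\{i\}\cup\mathscr N_i(t)$, as in [6], give A3 with $\nu=0$. We put $\eta=\eta_0+5\nu$. Anchors always use $\tilde p_r=p_r$.

For $\nu=0$, a *barycentric rule* is an iteration

$$
\tilde p_i(t+1)=(1-\gamma_i(t))\tilde p_i(t)+\gamma_i(t)\sum_ra_{ir}(t)\tilde p_r(t)+u_i(t). \tag{1}
$$

Here $\gamma_i(t)\in[0,1]$ and $a_i(t)\in\mathscr A_i(t)$, with $\gamma_i(t)=0$ if $\mathscr A_i(t)$ is empty. The coefficients may depend on the entire motion and attack, including their future, but not on the estimates or odometry errors. AS-DILOC uses one triangle per sensor, with a fixed gain $\gamma\in(0,1)$ when all three packets arrive and gain zero otherwise.

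Let $b_i(t)$ be the largest error of (1) permitted by A2. It is attained when all initial and odometry errors point in one direction. Hence $b_i(0)=q_0$ on sensors, $b=0$ on anchors, and

$$
b_i(t+1)=(1-\gamma_i(t))b_i(t)+\gamma_i(t)\sum_ra_{ir}(t)b_r(t)+\eta. \tag{2}
$$

To interpret (2), place a token on sensor $i$ and run through the instants $\tau=t-1,\dots,0$. A token on sensor $j$ hops to $r$ with probability $\gamma_j(\tau)a_{jr}(\tau)$, and otherwise stays on $j$. It stops at an anchor. Let $\omega_i(t)$ be the probability that it reaches no anchor. Induction gives

$$
b_i(t)\ge(q_0+\eta t)\,\omega_i(t), \tag{3}
$$

with equality if $\eta=0$. Thus a long-lived token implies both slow convergence and a large noise gain.

### B. DoS attacks model

The attacker knows the motion and all states, and determines $\mathscr N_i(t)$ by deleting packets. We call an instant *covered* if $\mathscr A_i(t)\ne\emptyset$ for every sensor. Two regimes are considered.

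An *intermittent* attack leaves a covered instant among every $B$ consecutive instants. Under the deployment assumptions of [6], every attack-free instant is covered. So if at most $c_0+c_1\ell$ of any $\ell$ consecutive instants are attacked, with $c_1<1$, any integer $B>c_0/(1-c_1)$ will do.

A *permanent* attack acts at every instant, but only on a fraction of each sensor's packets. It is treated in Section IV-B.

### C. The AS-DILOC algorithm under motion and DoS attacks

**Theorem 1.** Let $n=16L^2$ with $L$ a positive integer. The following occur in networks in which nodes are at least $1$ apart, links have length at most $\sqrt5$, $D\le3\sqrt n$, all barycentric coordinates are $1/2$ or $1/4$, and each sensor stays on the corners of one unit square.

(I) Fix $\gamma\in(0,1)$, $\varphi=\lceil2/\gamma\rceil$ and an integer $B>\varphi$. There is a network on which AS-DILOC without attack satisfies

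$$
\max_i\omega_i(t)\le\sqrt n\,e^{-\gamma(1-\gamma)t/(2n)}. \tag{4}
$$

On the same network, an attack active in $\varphi$ of every $B$ instants gives, with $\Gamma=B$,

$$
\max_i\omega_i(t)\ge\tfrac12\quad\text{for all }t\le\tfrac16e^{\sqrt n/(104\Gamma)}. \tag{5}
$$

(II) Suppose all sensors compute their gains by one function of time and of their own records of distances and lost packets, without using node identities. Then there is a network on which every instant is covered and (5) holds with $\Gamma=3$.

*Proof.* **Construction.** The sensors occupy the box $\{-2L,\dots,2L-1\}^2$. Static anchors occupy the other lattice points within maximum-norm distance $2$ of it.

Time is divided into epochs, alternately *horizontal* and *vertical*, during which the sensors rest. On entering a horizontal epoch, they make the swap $2k\leftrightarrow2k+1$ in the first coordinate. On entering a vertical epoch, they make it in the second. Call an integer *outer* if it is odd and positive or even and negative. The swap moves outer values toward the center.

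A sensor at $x$ listens to $x+\mathscr T_1$ or $x+\mathscr T_2$, where

$$
\mathscr T_1=\{(-1,0),(1,2),(1,-2)\},\qquad \mathscr T_2=\{(0,-1),(2,1),(-2,1)\}.
$$

Both have weights $(1/2,1/4,1/4)$. A step in $\mathscr T_k$ changes the parity of coordinate $k$ only. We describe the horizontal epochs. The vertical ones are obtained by exchanging the coordinates.

In (I), epochs have length $B$ and all sensors use $\mathscr T_1$. During the first $\varphi$ instants, the attacker blocks one link into every sensor whose first coordinate is outer.

In (II), sensors with outer first coordinate use $\mathscr T_2$ and the others use $\mathscr T_1$. The two configurations are congruent and no packet is lost. Hence all sensors use a common gain $\gamma(t)$, which does not depend on where the epochs end. We end an epoch as soon as its gains sum to at least $2$.

In both cases the gains in an epoch sum to at most $\Gamma$, and $\Gamma\ge3$.

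**Proof of (4).** Regard $\omega$ as a function on $\mathbb Z^2$ vanishing outside the box. Let $z$ be the unit vector in the current triangle. A shift by $4Lz$ makes the supports disjoint, so

$$
\sqrt2\,\|\omega\|\le4L\,\|\omega(\cdot+z)-\omega\|.
$$

Restriction to the box and swaps do not increase the norm. Since $z$ has weight $1/2$, convexity bounds the squared norm after one step by

$$
\|\omega\|^2-\tfrac12\gamma(1-\gamma)\|\omega(\cdot+z)-\omega\|^2\le\big(1-\gamma(1-\gamma)/n\big)\|\omega\|^2 .
$$

This gives (4).

**Proof of (5).** Extend the sensors' rules to all of $\mathbb Z^2$. Start the token on the sensor that is at the origin at time $t-1$, and let $X$ be its first coordinate. Hops change $X$ by a mean-zero amount of size at most $2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the hops of an epoch multiply $\mathbb Ee^{\mu X}$ by at most $e^{4\Gamma\mu^2}$ when $0<\mu\le1/2$.

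In backward time, call a horizontal epoch and its swap, followed by a vertical epoch and its swap, a *stage*. Put $\lambda=1/(26\Gamma)$. From any position, any part of a stage multiplies $\mathbb Ee^{\lambda X}$ by at most $e^{\lambda+8\Gamma\lambda^2}\le2$.

Consider a modified token, for which exactly the odd first coordinates count as outer. It finishes a horizontal epoch with $X$ even with probability at most $e^{-2}$. In (I), this requires making no hop during the $\varphi$ attacked instants, which come last in backward time. In (II), it requires making no hop during the epoch.

The displacement $S=\pm1$ of the swap therefore has $\mathbb ES\le-1/2$, and $\mathbb Ee^{2\lambda S}\le1-\lambda+4\lambda^2$. Apply the Cauchy–Schwarz inequality to the horizontal hops and the swap, and then include the vertical epoch. A full stage multiplies $\mathbb Ee^{\lambda X}$ for the modified token by at most

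$$
e^{8\Gamma\lambda^2}\,e^{-\lambda/2+2\lambda^2}\,e^{4\Gamma\lambda^2}\le e^{13\Gamma\lambda^2-\lambda/2}=1.
$$

Started together, the true and modified tokens agree while $X\ge0$. If $X<0$ at some moment of a stage, the conditional mean of $e^{\lambda X}$ at its end is at most $2$. So a full stage adds at most $2$ to $\mathbb Ee^{\lambda X}$ for the true token. Allowing for an incomplete stage at each end, we get $\mathbb Ee^{\lambda X}\le4t$ throughout.

Within an epoch, $e^{\lambda X}$ is a submartingale. Doob's inequality, summed over at most $t$ epochs, bounds the probability of reaching $X\ge2L$ by $4t^2e^{-2\lambda L}$. The same argument applies to $-1-X$ and to the second coordinate. Thus the token leaves the box with probability at most $16t^2e^{-\sqrt n/(52\Gamma)}$, which gives (5). ∎

**Remark 1.** The slowdown in (I) needs both motion and attack. In a static network with nodes at least $h$ apart, the token's position is a martingale. Each hop adds at least $h^2$ to its variance. After $k$ attack-free covered instants, AS-DILOC therefore has $\omega_i\le D^2/(\gamma h^2k)$ under every attack.

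### D. OA-DILOC algorithm

In Theorem 1, accurate sensors repeatedly average with inaccurate ones. We therefore let a sensor also abandon updates that were not attacked.

Let $\hat{\mathscr A}_i(t)$ consist of the probability vectors $a$ on $\mathscr N_i(t)$ with $\|\sum_ra_r\hat z_{ir}\|\le2\nu$. By A3,

$$
\mathscr A_i\subseteq\hat{\mathscr A}_i,\qquad \Big\|\sum_ra_rp_r-p_i\Big\|\le5\nu\quad\text{for }a\in\hat{\mathscr A}_i. \tag{6}
$$

---

**Algorithm 1** OA-DILOC algorithm

1. Set $q_i(0)=q_0$ for sensors. Anchors always have $q_r=0$.
2. Each node broadcasts $(\tilde p_r(t),q_r(t))$. Sensor $i$ finds $a\in\hat{\mathscr A}_i(t)$ minimizing $\sum_ra_rq_r(t)$, with a fixed rule for ties.

   I) If the minimum is less than $q_i(t)$, it sets
   $$\tilde p_i(t+1)=\sum_ra_r\tilde p_r(t)+u_i(t),\qquad q_i(t+1)=\sum_ra_rq_r(t)+\eta.$$

   II) Otherwise, or if $\hat{\mathscr A}_i(t)$ is empty, it abandons the update:
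   $$\tilde p_i(t+1)=\tilde p_i(t)+u_i(t),\qquad q_i(t+1)=q_i(t)+\eta.$$
3. Repeat step 2 at the next instant.

---

With exact ranging and one triangle per sensor, step 2 only adds a scalar average and a comparison to AS-DILOC. No sensor needs to know $n$, $D$ or the attack parameters.

We also use a *trimmed variant*, for the case where up to $f$ packets per sensor and instant are falsified. Their contents and map entries are then arbitrary, and A3 is required only of the other packets. For each $w\in\{(\pm1,0),(0,\pm1)\}$, a node keeps an upper bound $U_i$ on $w\cdot p_i$. Anchors use the exact value. Sensors start from $w\cdot\tilde p_i(0)+q_0$ and, using the received values $U_r$, set

$$
U_i(t+1)=\min\Big\{U_i(t),\ \max_{|F|\le f}\ \min_{a\in\hat{\mathscr A}_i(t),\ a|_F=0}\ \sum_ra_rU_r(t)\Big\}+w\cdot u_i(t)+\eta. \tag{7}
$$

Here $F\subseteq\mathscr N_i(t)$ and $\min\emptyset=\infty$. The estimate is the center of the resulting rectangle.

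## IV. CONVERGENCE ANALYSIS

We first show that the radii are valid and optimal.

**Theorem 2.** Under A1–A3, OA-DILOC satisfies $\|\tilde p_i(t)-p_i(t)\|\le q_i(t)$. If $\nu=0$, it is a barycentric rule with worst-case error exactly $q_i(t)$. In that case, for the same motion and attack, every barycentric rule has $b_i(t)\ge q_i(t)$ for all $i$ and $t$.

*Proof.* The first claim follows by induction from A2 and (6). If $\nu=0$, then $\hat{\mathscr A}_i=\mathscr A_i$, and $q$ obeys (2) with gains in $\{0,1\}$. For any other rule, $b(t)\ge q(t)$ implies

$$
b_i(t+1)\ge\min\Big\{q_i(t),\min_{a\in\mathscr A_i(t)}\sum_ra_rq_r(t)\Big\}+\eta=q_i(t+1).\qquad∎
$$

To bound $q$, fix a set $\mathbf M$ of covered instants and weights $a_i(t)\in\mathscr A_i(t)$ for $t\in\mathbf M$. The sensors need not know these weights. Call a sequence $y(t)\in\mathbb R^\Theta$, $t\ge t_0$, *descending* if it is nonnegative, vanishes on anchors, and satisfies, for every sensor,

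$$
y_i(t+1)\le y_i(t)\ \text{ for all }t,\qquad y_i(t+1)\le\sum_ra_{ir}(t)y_r(t)\ \text{ for }t\in\mathbf M. \tag{8}
$$

If $y$ is descending and $\theta\ge0$, so is $(y-\theta)_+$. Call an integer $K$ a *halving number* if every descending sequence satisfies $\|y(t_1)\|_\infty\le\frac12\|y(t_0)\|_\infty$ whenever $[t_0,t_1)$ contains at least $K$ instants of $\mathbf M$.

**Lemma 2.** Let $K$ be a halving number. If every $B$ consecutive instants include one in $\mathbf M$, then

$$
q_i(t)\le2^{-\lfloor t/(KB)\rfloor}q_0+2\eta KB. \tag{9}
$$

If $\eta=0$, no such $B$ is needed, and $q_i(t)\le2^{-\lfloor k/K\rfloor}q_0$ after $k$ instants of $\mathbf M$.

*Proof.* By (6), $y_i(t)=(q_i(t)-\eta(t-t_0))_+$ is descending. Hence

$$
\|q(t_1)\|_\infty\le\tfrac12\|q(t_0)\|_\infty+\eta(t_1-t_0)
$$

whenever $[t_0,t_1)$ contains $K$ instants of $\mathbf M$. This gives the second claim. For (9), split $[0,t)$ into an initial part shorter than $KB$, which adds at most $\eta KB$, and blocks of length $KB$. ∎

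### A. Intermittent attacks

The key fact is that, at a single covered instant, the total decrease of a descending sequence controls its maximum. The motion between instants then plays no role.

**Theorem 3.** Assume A1–A3, and let $\mathbf M$ be the set of covered instants. Suppose that at these instants each sensor is at least $h>0$ from every node it hears. Then $K=\lceil2nD/h\rceil$ is a halving number. In particular, OA-DILOC satisfies (9) with this $K$ for every such motion and every intermittent attack.

*Proof.* Let $y$ be descending, fix $t\in\mathbf M$, and put $g=y(t)-y(t+1)\ge0$. By (8), $y_i(t)\le\sum_ra_{ir}y_r(t)+g_i$. Define

$$
\Psi(x)=\frac1h\sum_{v\in\Omega}g_v\|x-p_v\|.
$$

By convexity, $\sum_ra_{ir}\|p_r-p_v\|\ge\|p_i-p_v\|$. For $v=i$, the left side exceeds the right by at least $h$. Hence

$$
\sum_ra_{ir}\Psi(p_r)\ge\Psi(p_i)+g_i,
$$

and Lemma 1 applies to $\phi_i=y_i(t)+\Psi(p_i)$. On the nodes, $0\le\Psi\le(D/h)\sum_vg_v$. Therefore

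$$
\|y(t)\|_\infty\le\frac Dh\sum_v\big(y_v(t)-y_v(t+1)\big). \tag{10}
$$

Sum (10) over $K$ instants of $\mathbf M$ in $[t_0,t_1)$. Each $y_v$ is nonincreasing, so $K\|y(t_1)\|_\infty\le(nD/h)\|y(t_0)\|_\infty$. ∎

On the networks of Theorem 1, this gives $K=O(n^{3/2})$. The exponent cannot be lowered in general.

**Theorem 4.** Let $L\ge8$ be a multiple of $4$. There is a network with $n=(2L-1)^2$, $h=1$, $D=2\sqrt2L$, speeds at most $1$ and all instants covered, on which every barycentric rule satisfies

$$
\max_ib_i(t)\ge\tfrac12(q_0+\eta t)\quad\text{for all }t\le L^3/128.
$$

*Proof.* Let ring $k$ be $\{x\in\mathbb Z^2:\|x\|_\infty=k\}$. Anchors occupy ring $L$, and sensors occupy the smaller rings. At each step, every sensor except the central one advances one site counterclockwise along its ring.

A corner site listens to the two adjacent lattice points on its diagonal, and the center listens to $\pm(1,1)$. Every other site listens to its two ring neighbors. Each triangle is completed by an adjacent site off this line, so the weights are necessarily $(1/2,1/2,0)$.

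Start the token on ring $3L/4$, and stop it on ring $L/2$ or $L$. It changes ring only at instants that it begins at a corner. After such an instant, the backward motion carries it one site clockwise past a corner. At any other instant, the hop and the motion together advance it clockwise by $0$, $1$ or $2$ sites.

Corners of ring $k$ are $2k$ sites apart, so corner instants are at least $L/2$ apart. The ring index is thus a martingale with variance at most $1+2t/L$. The token is stopped with probability at most $16(1+2t/L)/L^2\le1/2$. Now use (3). ∎

**Remark 2.** Covered instants cannot be replaced by separate opportunities for each sensor. Take the motion of Theorem 1 with epochs of length one and the triangle $\{(1,0),(0,1),(-1,-1)\}$. Jam whichever sensors are on the boundary of the box. Every sensor hears its full triangle at least once in four instants, but none ever hears an anchor.

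### B. Permanent attacks

Redundant neighbors give better bounds. Call $a_i\in\mathscr A_i$ *isotropic* if $\sum_ra_{ir}z_{ir}z_{ir}^T$ is a multiple of the identity.

**Theorem 5.** Assume A1, and let $0<h\le R\le D$ and $m,\Lambda\ge1$. Suppose that at each $t\in\mathbf M$:

- every disc of radius $R$ contains at most $\Lambda m$ sensors;
- the weights satisfy $a_{ir}\le1/m$ and are supported on nodes with $h\le\|z_{ir}\|\le R$.

Then there is a halving number $K\le C(D/R)^3$. If the weights are also isotropic, there is one with $K\le C(D/R)^2$. The constant $C$ depends only on $\Lambda$ and $R/h$.

*Proof.* Scale so that $R=1$. Let $y$ be descending. For $t\in\mathbf M$, write $y'=y(t+1)$ and $g=y(t)-y'$. By (8),

$$
y'_i\le\sum_ra_{ir}y'_r+\frac1m\sum_{v:\,\|p_v-p_i\|\le1}g_v .
$$

Suppose that an increasing radial function $\psi$ and a constant $c>0$ satisfy, for all $i$ and $x$,

$$
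\sum_ra_{ir}\psi(x+z_{ir})\ge\psi(x)+c\,\mathbf 1\{\|x\|\le1\}. \tag{11}
$$

Then Lemma 1 applies to $\phi_i=y_i'+(cm)^{-1}\sum_vg_v\psi(p_i-p_v)$. Writing $\psi_D$ for the value of $\psi$ at radius $D$, we obtain

$$
y'_i\le\frac1{cm}\sum_vg_v\big(\psi_D-\psi(p_i-p_v)\big). \tag{12}
$$

**General weights.** The function $\psi(x)=\sqrt{1+\|x\|^2}$ is convex, with Hessian at least $5^{-3/2}I$ on $\|x\|\le2$. So (11) holds with $c=h^2/23$, and (12) gives $\|y'\|_\infty\le D\sum_vg_v/(cm)$. Summing as in Theorem 3 shows that $\lceil2nD/(cm)\rceil$ is a halving number.

A disc of radius $\rho\ge1$ is covered by at most $9\rho^2$ unit discs. Hence $n\le9\Lambda mD^2$, and the first claim follows.

**Isotropic weights.** Put $s=\sqrt{256+\|x\|^2}$ and $\psi=\ln(16+s)$. Direct calculation gives $\Delta\psi=16/s^3$. Along any unit-speed line,

$$
|s'|\le1,\qquad ss''+s'^2=1,\qquad ss'''+3s's''=0.
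$$

Consequently,

$$
|\psi'''|=\left|\frac{s'''}{16+s}-\frac{3s's''}{(16+s)^2}+\frac{2s'^3}{(16+s)^3}\right|\le\frac8{s^3}.
$$

Let $\sigma^2=\sum_ra_{ir}\|z_{ir}\|^2\ge h^2$. Taylor's formula, isotropy and $s\ge16$ give

$$
\sum_ra_{ir}\psi(x+z_{ir})-\psi(x)\ge\frac{\sigma^2}4\Delta\psi-\frac{8\sigma^2}{6(s-1)^3}\ge\frac{2\sigma^2}{s^3}.
$$

Thus (11) holds with $c=2h^2/17^3$. Moreover,

$$
\psi_D-\psi(x)\le\ln\frac{32+D}{16+\|x\|}.
$$

Put $N=9\Lambda m(32+D)^2\ge n$. For fixed $v$ and $\xi\ge0$, the covering bound shows that at most $Ne^{-2\xi}$ sensors have $\psi_D-\psi(p_i-p_v)>\xi$. Suppose $y$ is supported on at most $A\le N$ sensors. Summing (12) over its support gives

$$
\sum_iy'_i\le k(A)\sum_vg_v,\qquad k(A)=\frac1{cm}\int_0^\infty\min\{A,Ne^{-2\xi}\}\,d\xi=\frac{A\,(1+\ln(N/A))}{2cm}. \tag{13}
$$

Hence each instant of $\mathbf M$ divides $\sum_iy_i$ by at least $1+1/k(A)$, and $\lceil k(A)\rceil$ such instants halve it.

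**From sums to the maximum.** Normalize $\|y(t_0)\|_\infty=1$, and put

$$
\theta_j=\tfrac14(1-2^{-j}),\qquad A_j=4^{-j}N.
$$

Suppose that at most $A_j$ sensors have $y_i>\theta_j$, as is true for $j=0$. By monotonicity this remains so. The descending sequence $(y-\theta_j)_+$ has sum at most $A_j$. By (13), after $(j+5)\lceil k(A_j)\rceil$ further instants of $\mathbf M$, its sum is at most $2^{-j-5}A_j$. Since $\theta_{j+1}-\theta_j=2^{-j-3}$, at most $A_{j+1}$ sensors then have $y_i>\theta_{j+1}$.

Stop at the first $J$ with $A_J\le m/4$, so that $J=O(\ln(2+D))$. The sensors above $\theta_J$ now carry weight at most $1/4$ in any $a_i$. One more instant of $\mathbf M$ gives $y_i\le\theta_J+1/4\le1/2$ for all $i$. Finally, $k(A_j)=O((j+1)4^{-j}D^2)$, so the number of instants used is

$$
1+\sum_{j<J}(j+5)\lceil k(A_j)\rceil=O(D^2+J^2)=O(D^2).\qquad∎
$$

We next show that a permanent attacker cannot remove all such weights. Tile the plane by squares of side $\varepsilon R$. Call a network *$\varepsilon$-uniform with range $R$ and degree $d$* if two conditions hold:

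- Nodes within distance $R$ are linked.
- Every tile within distance $R$ of a sensor contains between $(1-\varepsilon)\varepsilon^2d/\pi$ and $(1+\varepsilon)\varepsilon^2d/\pi$ nodes.

The second condition requires a belt of anchors around the sensors. If nodes are placed independently with mean $\varepsilon^2d/\pi$ per tile, Chernoff's bound shows that a given tile violates it with probability at most $2e^{-\varepsilon^4d/(3\pi)}$. For such placements, $d$ of order $\log n$ suffices with high probability over any fixed polynomial horizon, however the positions are correlated in time.

**Theorem 6.** Let $\delta,\beta\ge0$ and $\delta+2\beta<1/2$. There are $\varepsilon,C>0$, depending only on $\delta+2\beta$, with the following property. Assume A1–A3, and let the network be $\varepsilon$-uniform with range $R\le D$ and degree $d$ at every instant. At every instant, let the attacker delete at most $\delta d$ and falsify at most $f=\lfloor\beta d\rfloor$ of the packets addressed to each sensor. Then each coordinate of each estimate of (7) has error at most

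$$
2^{-\lfloor t/K\rfloor}q_0+2\eta K, \tag{14}
$$

where $K\le C(D/R)^3$. If $\delta+2\beta<1/3$, then $K\le C(D/R)^2$. If $\beta=0$, (14) also bounds the Euclidean error of Algorithm 1.

*Proof.* **Existence of weights.** If $\delta+2\beta<1/3$, let $\alpha=1/3$ and $\mathscr P=\operatorname{span}\{x_1,x_2,x_1x_2,x_1^2-x_2^2\}$. Otherwise, let $\alpha=1/2$ and $\mathscr P=\operatorname{span}\{x_1,x_2\}$.

In the first case, each $P\in\mathscr P$ sums to zero over any three points related by rotations through $120^\circ$. In the second, it sums to zero over $\pm z$. Hence $\{P\le0\}$ fills at least a fraction $\alpha$ of the annulus $\varepsilon R\le\|z\|\le R$.

The boundary of this part of the annulus lies in two circles and a conic. It therefore meets $O(1/\varepsilon)$ tiles, uniformly in $P$ and in the center. When centered at a sensor, this part thus contains at least $(\alpha-O(\varepsilon))d$ nodes.

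Discard the senders of deleted and falsified packets, and any further set $F$ of at most $f$ nodes. Put $m=\lceil(\alpha-\delta-2\beta)d/2\rceil$. For small $\varepsilon$ and every $P\in\mathscr P$, at least $m$ remaining nodes of the annulus have $P(z_{ir})\le0$.

Consider the probability vectors $a$ on the remaining nodes of the annulus with entries at most $1/m$. The functionals $P\mapsto\sum_ra_rP(z_{ir})$ form a nonempty compact convex set. If this set missed zero, strict separation would give a $P$ on which all of them are positive. Uniform weights on $m$ nodes with $P\le0$ contradict this.

So some such $a$ annihilates $\mathscr P$. It belongs to $\mathscr A_i$, and it is isotropic when $\alpha=1/3$. For small $\varepsilon$, a disc of radius $R$ contains at most $2d$ sensors. Thus Theorem 5 applies to any sequence of these weights, with $h=\varepsilon R$ and $\Lambda=4/(\alpha-\delta-2\beta)$. When $\beta=0$, Lemma 2 with $B=1$ proves the claim for Algorithm 1.

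**The trimmed variant.** Fix $w$ and put $\ell_i=(U_i-w\cdot p_i)/2$, so that $0\le\ell_i(0)\le q_0$. One candidate for $F$ in (7) is the set of senders of falsified packets. If $\ell(t)\ge0$, then (6) shows that the maximum in (7) is at least $w\cdot p_i(t)-5\nu$. Hence $\ell(t+1)\ge0$.

For an upper bound, take the maximizing $F$ and the weights constructed above for it. They avoid $F$ and the falsified packets, so

$$
\ell_i(t+1)\le\min\Big\{\ell_i(t),\sum_ra_{ir}(t)\ell_r(t)\Big\}+\eta.
$$

This is the only property of the recursion for $q$ used in Lemma 2, so $\ell_i(t)$ is bounded by (14). A coordinate error of the rectangle's center is the difference of the nonnegative values of $\ell_i$ for $w$ and $-w$. It therefore obeys the same bound. ∎

The following lower bounds show in which respects Theorem 6 is sharp.

**Theorem 7.** (i) Let $\delta>1/2$, and let $\varepsilon$ be small enough in terms of $\delta$. In an $\varepsilon$-uniform network with no links longer than $R$, an attacker deleting at most $\delta d$ packets per sensor and instant can prevent every barycentric rule from updating.

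Now consider a static, unattacked network with links of length at most $R$, in which sensor $i$ is at distance at least $\rho$ from all anchors.

(ii) Every barycentric rule has $b_i(t)\ge(q_0+\eta t)/2$ for $t\le\rho^2/(2R^2)$.

(iii) If $\nu\le R^2/\rho$, there is a second static network with the same anchors and links, and with identical measurements admissible under A3, in which sensor $i$ is displaced by $\nu\rho^2/(4R^2)$. Every estimator based on these measurements, centralized or not, errs by at least $\nu\rho^2/(8R^2)$ in one of the two networks.

*Proof.* (i) A closed half-plane through a sensor contains at most $(1/2+O(\varepsilon))d$ of its neighbors. Deleting their packets makes $\mathscr A_i(t)$ empty.

(ii) The token's position is a martingale with steps of length at most $R$. It reaches an anchor within $t$ steps with probability at most $tR^2/\rho^2$. Apply (3).

(iii) Let $\chi(x)=(1-\|x-p_i\|^2/\rho^2)_+^2$. Its gradient has norm at most $2/\rho$ and Lipschitz constant $8/\rho^2$. Take a vector $e$ of length $\nu\rho^2/(4R^2)$, and move each node from $p_j$ to $p_j+\chi(p_j)e$. Anchors do not move.

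Put $T_j=I+e\nabla\chi(p_j)^T$. Then $\|T_j-I\|\le1/2$. By Taylor's formula, the new relative position of each linked node $r$ is within $4\|e\|R^2/\rho^2=\nu$ of $T_jz_{jr}$. So the maps $\hat z_{jr}=z_{jr}$ satisfy A3 in both networks. ∎

**Remark 3.** Suppose $\rho$ is comparable to $D$ and $\delta+2\beta<1/3$. Then Theorems 6 and 7 give the same order $(D/R)^2$ for both the halving time and the gain from $\nu$ to the error. Motion, deletion and falsification together cost only a constant factor. Part (iii) uses the unknown distortion in A3. It applies to methods that use only the affine shape of each neighborhood, including those with signed weights, but not to methods that exploit calibrated distances in other ways.

## V. CONCLUSION

In mobile networks, abandoning only the attacked updates can leave barycentric localization exponentially slow. Abandoning every update that does not reduce an error radius is optimal among the rules (1). For separated nodes under intermittent attacks, its halving time is $O(nD/h)$ covered instants, and this order is attained. In evenly spread networks surrounded by anchors, a trimmed variant withstands permanent attacks with $\delta+2\beta<1/2$, and has the order of the static optimum when $\delta+2\beta<1/3$. We have not determined the exact halving time between these two thresholds.
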